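# Logarithmically Many Calls Are Necessary and Sufficient to Estimate the Risk of a Nonexpansive Black-Box Denoiser Under Mixed Poisson–Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under Gaussian noise, two calls to a bounded nonexpansive denoiser give its mean squared error (MSE) on an $N$-pixel image with accuracy $N^{-1/2}$. We determine how many calls this takes under mixed Poisson–Gaussian noise, when the gain and the read noise are fixed, known and positive, and the intensities lie in a fixed compact interval of positive numbers. The answer is of order $\log N$. We construct a stochastic estimator that reaches the optimal accuracy $N^{-1/2}$ with $O(\log N)$ calls, and we prove that every procedure making $q$ calls has worst-case error at least of order $N^{-1/2+c/q}$. The same bounds hold for choosing the better of two denoisers. The lower bound extends to every smooth positive noise density whose logarithm has a positive and bounded mixed derivative, unless the intensity is the natural parameter of an exponential family.**

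***Index Terms*—Denoising, MSE estimation, SURE, PG-URE, mixed Poisson–Gaussian noise, Monte Carlo methods, query complexity.**

## I. INTRODUCTION

### A. Risk Estimation Background

A denoiser $f$ maps a noisy image $y\in\mathbb R^N$ to an estimate of a ground truth $x$. Its parameters are usually chosen to make

$$\mathrm{MSE}(f)=\frac1N\|f(y)-x\|^2 \tag{1}$$

small. Since $x$ is unknown, (1) has to be estimated. Unbiased estimators were obtained by Stein [1] for Gaussian noise and by Hudson [2] for exponential families. For mixed Poisson–Gaussian noise they are due to Luisier, Blu and Unser [3] and to Le Montagner, Angelini and Olivo-Marin [4].

### B. Black-Box Evaluation

When $f$ can only be run, the cost of an estimator is its number of calls to $f$. For Gaussian noise, the Monte-Carlo SURE of [5] uses two calls. Its accuracy follows from the second-order Stein formula of [6].

For mixed noise, the exact PG-URE formula needs a call for each pixel. To obtain a cost independent of $N$, the authors of [4] replace it by a Taylor approximation that takes four calls. This approximation remains in use [7], and the same computational obstacle arises for count data [8]. Its bias does not in general decrease with $N$.

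Splitting methods [9], [10] avoid the expansion. They estimate the risk at a higher noise level, however, and their Poisson versions need the photon counts, which read noise hides. Antithetic splitting [11] removes the resulting trade-off between bias and variance for Gaussian data.

To our knowledge, these works leave open whether the accuracy of Monte-Carlo SURE can be reached with few calls under mixed noise.

### C. Paper Outline

We show that, for bounded nonexpansive denoisers and the model of Sec. II, order $\log N$ calls are necessary and sufficient. Sec. III constructs the estimator and Sec. IV proves the lower bound. Three technical lemmas are proved in the appendices.

The estimator borrows validation weights from [9], [10], and multilevel sums with antithetic differences from [12], [13]. Its kernel uses functions dual to Gaussian translates, as in cardinal interpolation [14]. A sum over $\log N$ levels would normally multiply the variance by $\log N$. The main step is a square-function inequality, in the spirit of Dorronsoro's theorem [15], that removes this factor.

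Throughout, $c,C>0$ depend only on the noise family and the intensity range. The image $y^{k\to v}$ is $y$ with pixel $k$ set to $v$. For a kernel $K$, we write $Kg(y)=\int K(y,dv)g(v)$ and $\rho K=\int\rho(dy)K(y,\cdot)$. The standard inequalities used by name are in [16], [17].

## II. NOISE MODEL AND MAIN RESULTS

### A. Mixed Poisson–Gaussian Noise

Let $x\in[a,b]^N$, with $a<b$. Pixels are independent, and $y_k$ has a known density $\rho_{x_k}$. In the mixed Poisson–Gaussian (MPG) model,

$$y_k=\zeta z_k+\sigma\xi_k,\qquad z_k\sim\mathcal P(x_k/\zeta),\quad \xi_k\sim\mathcal N(0,1), \tag{2}$$

with $z_k,\xi_k$ independent. For this model **we assume $\sigma,\zeta,a>0$**, and we rescale so that $\zeta=1$. Then $\rho_x(t)=\sum_nP_x(n)\gamma(t-n)$, where $P_x$ is the Poisson law and $\gamma$ the $\mathcal N(0,\sigma^2)$ density.

### B. Black-Box Procedures

A denoiser is *admissible* if it maps $\mathbb R^N$ to $[a,b]^N$ and $\|f(u)-f(u')\|\le\|u-u'\|$. A procedure sees $y$ and makes at most $q$ calls. It may be randomized and adaptive, may submit any real images, and receives exact answers. Define

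$$\begin{aligned}\mathrm{Err}(N,q)&=\inf\,\sup_{x,f}\big(\mathbb E(\widehat{\mathrm{MSE}}-\mathrm{MSE}(f))^2\big)^{1/2},\\ \mathrm{Reg}(N,q)&=\inf\sup_{x,f_1,f_2}\mathbb E\big[\mathrm{MSE}(f_{\hat\imath})-\min_i\mathrm{MSE}(f_i)\big].\end{aligned} \tag{3}$$

The suprema are over admissible denoisers. The infima are over procedures that return, respectively, an estimate and a choice $\hat\imath\in\{1,2\}$. Choosing the smaller of two estimates gives

$$\mathrm{Reg}(N,2q)\le2\,\mathrm{Err}(N,q). \tag{4}$$

### C. Statements

**Theorem 1.** *In the MPG model, $\mathrm{Err}(N,q)\le CN^{-1/2}$ whenever $N\ge2$ and $q\ge C\log N$. The calls can be made nonadaptively.*

**Theorem 2.** *Let $\rho_x(t)$ be positive and smooth on $[a,b]\times\mathbb R$, with*

$$0<\partial_x\partial_t\log\rho_x(t)\le C. \tag{5}$$

*Suppose that it is not of the form $\exp\{xh_1(t)+h_2(t)+h_3(x)\}$. Then, for all $N,q\ge1$,*

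$$\min\{\mathrm{Err}(N,q),\mathrm{Reg}(N,q)\}\ge c\,N^{-\frac12+\frac1{6400q}}. \tag{6}$$

**Corollary.** *The following hold for both criteria in (3).*

1. *In the MPG model, the optimal rate is $N^{-1/2}$, and the number of calls needed to attain it is of order $\log N$.*
2. *For additive noise of density $e^{-U}$, with $U$ smooth and $0<U''\le C$, a bounded number of calls attains the rate $N^{-1/2}$ if and only if the noise is Gaussian.*

*Proof:* Appendix A checks the hypotheses of Theorem 2 for the MPG model. For additive noise, (5) holds, and the excluded form forces $U$ to be quadratic.

For Gaussian noise $y=x+\sigma\xi$, we recall why two calls suffice. Let $u=y+\epsilon\omega$, with $\omega$ standard Gaussian and $\epsilon=N^{-1/2}$. Put

$$T=\langle y,f(u)\rangle-\sigma^2\langle\omega,f(u)-f(y)\rangle/\epsilon .$$

Then $T-\langle x,f(u)\rangle=\langle(\xi,\omega),h\rangle$, where $h=(\sigma f(u),-\sigma^2(f(u)-f(y))/\epsilon)$ has zero divergence in $(\xi,\omega)$. By [6, Theorem 2.1], the second moment is

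$$\mathbb E\|h\|^2+\mathbb E\operatorname{tr}[(\nabla h)^2]=\mathbb E\|h\|^2+2\sigma^4\mathbb E\operatorname{tr}[\nabla f(u)\nabla f(y)]\le CN.$$

Also $\mathbb E\langle x,f(u)-f(y)\rangle^2\le CN$, and $\|y\|^2-N\sigma^2$ estimates $\|x\|^2$ with variance $O(N)$. ■

## III. STOCHASTIC EVALUATION OF THE RISK WITH $O(\log N)$ CALLS

### A. A Stein Identity Without Derivatives

The only difficult term in (1) is $\langle x,f(y)\rangle$. We express multiplication by $x$ through jumps of the pixel value. The following lemma is proved in Appendix A.

**Lemma 1.** *There are a signed kernel $K$ on $\mathbb R$, a positive kernel $\bar K\ge|K|$ and a constant $A\ge1$ with the following properties. Put $\lambda(t)=\bar K(t,\mathbb R)$. For every $x\in[a,b]$, writing $\rho=\rho_x$:*

- *(a) $\rho K=x\rho$ and $\rho\bar K\le A\rho$.*
- *(b) $0<\lambda(t)\le\exp(C\log^2(2+|t|))$.*
- *(c) For $0\le p\le1$, every probability density $\nu$ within a factor 2 of $\rho/(1+p\lambda)$ satisfies the Poincaré inequality $\operatorname{Var}_\nu g\le C\int g'^2\,d\nu$.*

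A pixel value $y$ has exponential moments. By (b), $y$ and $\lambda(y)$ have bounded moments of every order. With $\Lambda=e^{\sqrt{\log N}}$, we also have

$$\mathbb E\big[\lambda(y)(1+y^2)\,\mathbf 1\{\lambda(y)>\Lambda\}\big]\le C/N. \tag{7}$$

### B. Weighted Perturbations

Consider one pixel, and let $0<p\le1/(2A)$. Starting at $y$, stop with probability $1/(1+p\lambda(y))$. Otherwise jump to $v\sim\bar K(y,\cdot)/\lambda(y)$ and repeat from $v$. Let $u$ be the final value and $R_p(y,\cdot)$ its law. Equivalently, $R_p$ runs the jump process with rates $\bar K$ for an exponential time of mean $p$.

By Lemma 1(a), the position after $n$ jumps has sub-probability law at most $(pA)^n\rho$. So the procedure stops almost surely, and $\rho^p=\rho R_p$ satisfies

$$\frac{\rho}{1+p\lambda}\le\rho^p\le\frac{\rho}{(1-pA)(1+p\lambda)}. \tag{8}$$

On the event that a jump occurs, the laws of $u$ and $y$ are therefore at most $pA\rho^p$ and $p\lambda\rho^p$. This gives

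$$\mathbb E(g(u)-g(y))^2\le2p\int(A+\lambda)g^2\,d\rho^p,\qquad \mathbb E(u-y)^2\le Cp. \tag{9}$$

Attach a weight $w$ to $u$. If there is no jump, $w=0$. If the first jump lands at $v$, then $w=(p^{-1}+\lambda(y))\frac{dK}{d\bar K}(y,v)$. By construction and Lemma 1(a),

$$\mathbb E[wg(u)\mid y]=KR_pg(y),\qquad \mathbb E[w\mid u]=x. \tag{10}$$

For $g\ge0$ we have $\mathbb E[w^2g(u)\mid y]\le(p^{-1}+\lambda)\bar KR_pg(y)$. Separating the cases $p\lambda\le1$ and $p\lambda>1$ gives

$$\mathbb E[w^2g(u)]\le\frac{2A}p\,\mathbb Eg(u)+Cp\sup g. \tag{11}$$

### C. The Empirical Estimator

For $\alpha<\beta$, the resolvent identity reads

$$R_\beta=R_\alpha\Big[\frac\alpha\beta\,\mathrm{Id}+\Big(1-\frac\alpha\beta\Big)R_\beta\Big].$$

Thus a draw $u$ from $R_\alpha$ becomes a draw from $R_\beta$ as follows. With probability

$$e_\beta=\frac{(\beta-\alpha)\lambda(u)}{1+\beta\lambda(u)},$$

make one jump and then apply $R_\beta$. Otherwise stay at $u$.

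We couple three such extensions. Draw $(u,w)$ at level $\alpha$, a landing point $v\sim\bar K(u,\cdot)/\lambda(u)$, and $U$ uniform on $\mathbb R/\mathbb Z$.

| Copy | Level $\beta$ | Jumps to $v$ when $U$ lies in |
|---|---|---|
| $u^+$ | $\alpha+p$ | $[0,e_\beta)$ |
| $u^-$ | $\alpha+p$ | $[-e_\beta,0)$ |
| $u^*$ | $\alpha+2p$ | $[-e_\beta/2,e_\beta/2)$ |

Copies that jump then apply their $R_\beta$ independently. Doing this independently at each pixel gives four images that nearly form a parallelogram. Set

$$\begin{gathered}V(\alpha)=\langle w,f(u)\rangle,\qquad Z(\alpha,p)=\langle w,G(\alpha,p)\rangle,\\ G(\alpha,p)=f(u)-f(u^+)-f(u^-)+f(u^*).\end{gathered} \tag{12}$$

Let $p_j=2^{-j}/(4A)$, $J=\lceil\log_2N\rceil$ and $J_0=\lceil2\sqrt{\log N}\rceil$. With all terms drawn independently given $y$, define

$$T=2V(p_0)-V(2p_0)+\sum_{j=1}^J\big[2Z(p_j,p_j)+Z(2p_j,p_j)\big]. \tag{13}$$

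For $j\le J_0$, the bracket is replaced by an average of $J_0$ independent copies. The estimator is

$$\widehat{\mathrm{MSE}}=\frac1N\Big(\|f(y)\|^2-2T+\sum_k(y_k^2-y_k-\sigma^2)\Big). \tag{14}$$

It uses at most $8(J+J_0^2)+3=O(\log N)$ calls.

Let $K_k$ denote $K$ acting on pixel $k$, and put $\Psi(p)=\sum_kK_kR_p^{\otimes N}f_k(y)$. By (10), $\mathbb E[V(\alpha)\mid y]=\Psi(\alpha)$ and

$$\mathbb E[Z(\alpha,p)\mid y]=\Psi(\alpha)-2\Psi(\alpha+p)+\Psi(\alpha+2p).$$

The conditional mean of (13) therefore telescopes:

$$\mathbb E[T\mid y]=2\Psi(p_J)-\Psi(2p_J). \tag{15}$$

### D. Variance of the Empirical Estimator

By (9), each term in the next sum is $O(N)$. The lemma, proved in Appendix B, says that the whole sum obeys the same bound.

**Lemma 2.** *For every admissible $f$ and $m\in\{1,2\}$,*

$$\sum_{j=1}^Jp_j^{-1}\,\mathbb E\|G(mp_j,p_j)\|^2\le CN.$$

**Lemma 3.** *$\mathbb E(\Psi(p)-\langle x,f(y)\rangle)^2\le CN(1+Np)$.*

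*Proof:* Let $u\sim R_p^{\otimes N}(y,\cdot)$ and $g=R_p^{\otimes N}f$. By (9), $\mathbb E\langle x,g(y)-f(y)\rangle^2\le CN^2p$.

Write $\Psi(p)-\langle x,g(y)\rangle=\sum_kS_k$, where $S_k=(K_k-x_k)g_k$. Since $g$ is bounded, $\mathbb ES_k^2\le C$.

For $k\ne l$, put $a_{kl}=g_k(y)-\mathbb E[f_k(u^{l\to0})\mid y]$. The subtracted term does not depend on $y_l$, and the range of $K_l-x_l$ has mean zero in $y_l$. Hence

$$\mathbb ES_kS_l=\mathbb E\big[(K_k-x_k)a_{kl}\cdot(K_l-x_l)a_{lk}\big].$$

Apply $2|st|\le s^2+t^2$ under the two kernel integrals, and then Lemma 1(a). This yields

$$|\mathbb ES_kS_l|\le C\,\mathbb E\big[(\lambda(y_l)+b)a_{kl}^2+(\lambda(y_k)+b)a_{lk}^2\big].$$

Nonexpansiveness gives $\sum_ka_{kl}^2\le\mathbb E[u_l^2\mid y_l]$. The sum over $k\ne l$ is thus $O(N)$. ■

**Lemma 4.** *If $u\sim R_p^{\otimes N}(y,\cdot)$, then $\mathbb E\operatorname{Var}(\langle x,f(u)\rangle\mid y)\le CN\min(1,p\Lambda)$.*

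*Proof:* The function $h=\langle x,f\rangle/(b\sqrt N)$ is 1-Lipschitz. By (8), Lemma 1(c) and tensorization, $\operatorname{Var}h(u)\le C$.

For the other bound, the Efron–Stein inequality gives

$$\mathbb E\operatorname{Var}(h(u)\mid y)\le\sum_k\mathbb E\big(h(u)-h(u^{k\to y_k})\big)^2.$$

In term $k$, fix the other pixels of $u$ and apply (9) to $h$, centered under $\rho^p$ in the remaining variable. Use Poincaré on $\{\lambda\le\Lambda\}$ and (7) on its complement. The term is at most $Cp\Lambda\,\mathbb E(\partial_kh(u))^2+Cp/N$. Sum over $k$. ■

*Proof of Theorem 1:* Consider $Z(\alpha,p)$ with $\alpha\in\{p,2p\}$. Given the four images, the $w_k$ are independent with means $x_k$. By (11),

$$\mathbb E\langle w-x,G\rangle^2\le\sum_k\mathbb Ew_k^2G_k^2\le Cp^{-1}\mathbb E\|G\|^2+CNp.$$

Applying Lemma 4 to the four terms of $\langle x,G\rangle$ gives

$$\mathbb E\operatorname{Var}(Z\mid y)\le Cp^{-1}\mathbb E\|G\|^2+CN\min(1,p\Lambda).$$

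Over all levels, the first terms sum to $O(N)$ by Lemma 2. The second terms contribute $O(N)$ for $j\le J_0$ because of the averaging. They contribute $O(N)$ for $j>J_0$ because $2^{-J_0}\Lambda\le1$. The two terms $V$ contribute $O(N)$ by the same estimates.

Thus $\mathbb E\operatorname{Var}(T\mid y)\le CN$. With (15) and Lemma 3, we get $\mathbb E(T-\langle x,f(y)\rangle)^2\le CN$. The last sum in (14) has mean $\|x\|^2$ and variance $O(N)$. ■

## IV. WHY FEWER CALLS CANNOT SUFFICE

We build two denoisers whose difference in MSE is a sum of order $\log N$ independent contributions. Each contribution can be measured only by calls at a particular distance from $y$.

### A. A Random Pair of Denoisers

First, $\mathrm{Reg}(N,q)\ge cN^{-1/2}$ for every $q$. To see this, take the constant denoisers $a\mathbf 1$ and $b\mathbf 1$, and independent uniform $x_k\in\{a,b\}$. The difference in MSE is a multiple of an average of $N$ signs. Given $y$, these signs are independent, and their total variance is at least $cN$ with probability tending to one. The conditional mean of their sum is $O_P(\sqrt N)$. The Berry–Esseen theorem gives the claim for large $N$, and positivity of the densities gives it for the remaining $N$.

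In this section, let

$$J=\lfloor(\log_2N)/100\rfloor,\qquad B=2^{J/(32q)}.$$

By (4), it suffices to prove $\mathrm{Reg}(N,q)\ge cB/\sqrt N$. By the previous paragraph, we may assume that $N$ is large and $q\le J/16$. All $o(1)$ terms are uniform over such $q$ and over procedures.

*1) The ground truth:* Let $\nu$ be uniform on $[a,b]$. Draw independent fair bits $\tau_k$. Set $x_k=a$ if $\tau_k=0$, and draw $x_k\sim\nu$ otherwise. Put $\varphi(t)=\mathbb P(\tau_k=1\mid y_k=t)$, and apply $\varphi$ to images pixelwise. By (5), $0<\varphi'\le C$. Write $v_0=\varphi(y)$.

The score $x\mapsto\partial_t\log\rho_x(t)$ is not affine for some $t$, since otherwise $\rho$ would have the excluded form. So $\rho_x(t)$, $\partial_t\rho_x(t)$ and $x\rho_x(t)$ are linearly independent in $L^2(\nu)$ for all $t$ in some compact interval $I$.

Take the component of the third function orthogonal to the first two, and multiply it by a smooth nonnegative bump in $t$ supported in $I$. We obtain a smooth $s(t,x)$ with

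$$\begin{gathered}\int s(t,x)\rho_x(t)\,d\nu=\int s(t,x)\partial_t\rho_x(t)\,d\nu=0,\\ c_1:=\mathbb E[\tau_kx_ks(y_k,x_k)]>0.\end{gathered} \tag{16}$$

Let $S(t,y_k)=\mathbb E[\tau_ks(t,x_k)\mid y_k]$. By (16), $S$ and its derivative in $y_k$ vanish on the diagonal, and hence so does $\partial_tS$. Both $S$ and $\partial_tS$ are bounded, so

$$|S|\le C\min(1,|t-y_k|)^2,\qquad|\partial_tS|\le C\min(1,|t-y_k|). \tag{17}$$

*2) The denoisers:* For $1\le j\le J$, let

$$r_j=2^{-j}N^{-0.04}\in[N^{-0.05},N^{-0.04}],\qquad\kappa_j(v,v')=e^{-\|v-v'\|^2/(2Nr_j^2)}.$$

Let $H_{k,j}(t,v)$ be independent centered Gaussian fields on $I\times\mathbb R^N$, with covariance $(\min(t,t')-\min I)\kappa_j(v,v')$. Draw independent $\theta_j\sim\mathcal N(0,B^2/(JN))$, and put $\Theta=\sum_j\theta_j$. With $m_0=\mathbb E\|\tau-v_0\|^2$, define

$$\begin{gathered}g_j(v)=\min\big\{2,\ e^{-(\|v-\tau\|^2-m_0)/(2Nr_j^2)}\big\},\\ Y_{k,j}(t,v)=r_jJ^{-1/2}H_{k,j}(t,v)+\theta_j\tau_ks(t,x_k)g_j(v).\end{gathered} \tag{18}$$

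Take a regular grid on $I$, containing its endpoints, with mesh $\ell\asymp N^{-0.06}$. A tilde denotes linear interpolation in $t$ on this grid, extended by constants outside $I$. Set

$$F_k(u)=\sum_j\tilde Y_{k,j}(u_k,\varphi(u)).$$

The map $F$ does not depend on $y$. By the Markov and Chebyshev inequalities, with probability $1-o(1)$,

$$M:=J\sum_j\theta_j^2/r_j^2\le N^{-0.85},\qquad\big|\|\tau-v_0\|^2-m_0\big|\le N^{0.6}. \tag{19}$$

The first inequality implies $\sum_j|\theta_j|\le N^{-0.46}$. Put $\bar x=(a+b)/2$. The next lemma is proved in Appendix C.

**Lemma 5.** *There are a constant $\epsilon_0>0$ and a set $\Omega\subset\mathbb R^N$, depending only on the fields $H$, with two properties. If $M\le N^{-0.85}$, there are admissible denoisers $f_\pm$ equal to $\bar x\mathbf 1\pm\epsilon_0F$ on $\Omega$. For any procedure making $q$ calls to $F$, the image $y$ and all submitted images lie in $\Omega$ with probability $1-o(1)$.*

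When these conditions hold,

$$\mathrm{MSE}(f_+)-\mathrm{MSE}(f_-)=\frac{4\epsilon_0}N\sum_k(\bar x-x_k)F_k(y).$$

On the right, the fields $H$ contribute a centered variable of variance $O(r_1^2/N)$. By (19), $g_j(v_0)=1+O(N^{-0.3})$. Equation (16) and the law of large numbers now give

$$\mathrm{MSE}(f_+)-\mathrm{MSE}(f_-)=-4\epsilon_0c_1\Theta+o_P(B/\sqrt N). \tag{20}$$

### B. Reduction to a Gaussian Experiment

Let $u_1,\dots,u_q$ be the submitted images and $v_i=\varphi(u_i)$. We strengthen call $i$ so that it returns every $Y_{k,j}(t,v_i)$, for the one or two grid nodes $t$ used to interpolate at $u_{i,k}$.

We use a standard fact about a Gaussian field observed at finitely many adaptively chosen points. For a function $h$, let $\|h\|_{\rm obs}$ be the least reproducing-kernel (Cameron–Martin) norm of a function that agrees with $h$ at those points. Shifting the field by $h$ has Kullback–Leibler divergence $\frac12\mathbb E\|h\|_{\rm obs}^2$. For a shift $\theta h$, the log-likelihood is quadratic in $\theta$, with second derivative $-\|h\|_{\rm obs}^2$. Both statements follow by orthogonalizing the successive observations.

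**Lemma 6.** *Replace the last term of (18) by $\theta_jS(t,y_k)\kappa_j(v,v_0)$. The joint law of $\theta$ and the output of the procedure changes by $o(1)$ in total variation.*

*Proof:* Fix $\theta$ with $M\le N^{-0.85}$. We pass through an intermediate experiment in which only $g_j(v)$ is replaced, by $\kappa_j(v,v_0)$.

Let $\tau^*$ be the projection of $\tau$ on the affine span of $v_0,\dots,v_q$. If the signal term is deleted from (18), this span is independent of $\tau$ given $y$. Since $\mathbb E[\tau\mid y]=v_0$, Hoeffding's inequality and a net then give

$$\mathbb P(\|\tau^*-v_0\|>N^{1/4})\le5^qe^{-\sqrt N/2}.$$

The intermediate experiment has divergence at most $CNM\le CN^{0.15}$ from this signal-free one. For any event $E$,

$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}.$$

So the event above has probability $o(1)$ in the intermediate experiment too.

Now condition on $x,\tau,y$ satisfying (19). Stop the original and intermediate experiments before answering any call that would make the current projection satisfy $\|\tau^*-v_0\|>N^{1/4}$. On the span of the answered calls and $v_0$, Pythagoras' theorem gives

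$$g_j=c_j'\,\kappa_j(\cdot,\tau^*),\qquad c_j'=1+O(N^{-0.3}).$$

This function is within $CN^{-0.2}$ of $\kappa_j(\cdot,v_0)$ in the norm of $\kappa_j$. The two stopped experiments therefore have divergence at most $CNM\,N^{-0.4}=o(1)$. By Pinsker's inequality, the unstopped experiments are within $o(1)$ in total variation.

Finally, condition only on $y$. In the intermediate experiment the fields of different pixels are independent. Those of pixel $k$ differ from the final experiment by a centered random shift $h$ with $\|h\|^2\le CM$. If $h'$ is an independent copy, the $\chi^2$ divergence for this pixel is

$$\mathbb Ee^{\langle h,h'\rangle}-1\le CM^2.$$

Since $NM^2=o(1)$, the lemma follows. ■

### C. Most Scales Remain Unmeasured

**Lemma 7.** *In the modified experiment of Lemma 6, the posterior law of $\Theta$ is almost surely Gaussian with variance at least $cB^2/N$.*

*Proof:* Given $y$ and the answers, the $\theta_j$ are independent Gaussians with precisions

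$$\frac{JN}{B^2}+\frac J{r_j^2}\sum_k\big\|S(\cdot,y_k)\otimes\kappa_j(\cdot,v_0)\big\|_{\rm obs}^2. \tag{21}$$

Here the norm in $t$ is $(\int h'^2)^{1/2}$. We show that (21) is at most $CJN/B^2$ for half of the scales.

*1) Free scales:* Put $d_{ij}=\|v_i-v_0\|/(\sqrt Nr_j)$. Call $j$ *free* if

$$\sum_i\min(d_{ij},d_{ij}^{-1})\le B^{-2}.$$

Let $D=J/(16q)\ge1$, so that $B^2=2^D$. At most $q(2D+1)\le J/4$ scales have $|\log_2d_{ij}|\le D$ for some $i$. Over the other scales, the displayed sums total at most $4q2^{-D}$. At most $4q\le J/4$ of these scales fail to be free. So at least $J/2$ scales are free. Fix one, and write $d_i=d_{ij}$.

*2) Distant calls:* Let $\omega_i=\min(1,d_i^{-3})$. For every set $E$ of calls, we claim that some $h_E$ agrees with $\kappa_j(\cdot,v_0)$ at all $v_i$, $i\in E$, and satisfies

$$\|h_E\|^2\le C\sum_{i\in E}\omega_i. \tag{22}$$

If $d_i\le1$ for some $i\in E$, take $\kappa_j(\cdot,v_0)$ itself, which has norm one. Otherwise $\sum_Ed_i^{-1}\le1$. In the coordinates $z=(v-v_0)/(\sqrt Nr_j)$, take

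$$h_E(z)=e^{-\|z\|^2/2}\Big[1-\prod_{i\in E}\big(1-e^{\langle z,z_i\rangle/d_i-d_i}\big)\Big].$$

This function interpolates as required. The function $e^{-\|z\|^2/2+\langle z,e\rangle}$ has norm $e^{\|e\|^2/2}$. For $E'\subset E$, Cauchy–Schwarz gives $\|\sum_{E'}z_i/d_i\|^2\le|E'|^2\le\sum_{E'}d_i$. Expanding the product therefore yields

$$\|h_E\|\le\prod_E(1+e^{-d_i/2})-1\le C\sum_Ee^{-d_i/2}.$$

The square of the last sum is at most $(\sum_Ed_i^{-1})(\sum_Ed_ie^{-d_i})$. This proves (22).

*3) One pixel:* Use a dyadic partition of unity in $|t-y_k|$ to write $S(\cdot,y_k)=\sum_\delta S_\delta$, with $\ell\le\delta\le1$. The smallest scale includes $t=y_k$, and the largest includes all distances above one. By (17), $\|S_\delta\|^2\le C\delta^3$.

Let $E_\delta$ consist of the calls that use, at pixel $k$, a node where $S_\delta\ne0$. Such a call has $u_{i,k}\in I$. Since $\varphi$ is increasing and $\varphi'$ is bounded below near $I$,

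$$i\in E_\delta\quad\Longrightarrow\quad\delta\le C(\ell+|v_{i,k}-v_{0,k}|).$$

The function $\sum_\delta S_\delta\otimes h_{E_\delta}$ has the required values at all observed points. By Cauchy–Schwarz and (22), its squared norm is at most

$$C\Big(\sum_\delta\delta\Big)\sum_\delta\delta^2\sum_{i\in E_\delta}\omega_i\le C\sum_i\omega_i\big(\ell^2+|v_{i,k}-v_{0,k}|^2\big).$$

Sum over $k$. The second term of (21) is at most

$$CJN\Big(q\ell^2/r_j^2+\sum_i\omega_id_i^2\Big)\le CJN/B^2,$$

because $j$ is free, $\ell^2/r_j^2\le CN^{-0.02}$ and $B^2\le N^{1/1600}$. Summing the posterior variances over the free scales finishes the proof. ■

*Proof of Theorem 2:* In the modified experiment, the posterior mean of $\Theta$ has second moment at most $B^2/N$. It is thus at most $2B/\sqrt N$ in absolute value with probability at least $3/4$. By Lemma 7, any guess of the sign of $\Theta$ is wrong, with $|\Theta|\ge B/\sqrt N$, with probability at least $c$.

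Lemma 6 transfers this statement to procedures that call $F$. Lemma 5 and (20) then give regret at least $cB/\sqrt N$, with probability at least $c$, for the pair $f_\pm$. Some realization of $(x,\tau,\theta,H)$ therefore gives a fixed ground truth and a fixed admissible pair with expected regret at least $cB/\sqrt N$. ■

## V. CONCLUSION

For nonexpansive denoisers under the model (2), no number of calls independent of the image size attains the accuracy of Monte-Carlo SURE. Order $\log N$ calls attain it, and this order is optimal both for estimating the MSE and for comparing two parameter values.

These results concern the dependence on $N$. The constant in Theorem 1 contains powers of $e^{\pi^2\sigma^2/\zeta^2}$, and our proof is not uniform as $\sigma$ or $a$ tends to zero. We have not tested the estimator numerically. A kernel with moderate constants at large read noise would be needed for practical use in that regime.

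## APPENDIX A
## PROPERTIES OF THE MPG MODEL

### A. Proof of Lemma 1

Define

$$\psi(t)=\frac{\sqrt2}{2\pi}e^{-t^2/2\sigma^2}\int_{-\pi}^{\pi}e^{\sigma^2\eta^2}\cos(2\eta t)\,d\eta,\qquad\bar\psi(t)=\sqrt2\,e^{\pi^2\sigma^2}e^{-t^2/2\sigma^2}.$$

Then $|\psi|\le\bar\psi$. For $t\sim\mathcal N(j,\sigma^2)$,

$$\mathbb Ee^{-t^2/2\sigma^2+2i\eta t}=2^{-1/2}e^{-j^2/4\sigma^2+i\eta j-\sigma^2\eta^2}.$$

For integer $j$, this gives $\mathbb E\psi(t)=\mathbf 1\{j=0\}$ and $\mathbb E\bar\psi(t)=e^{\pi^2\sigma^2-j^2/4\sigma^2}$.

For $n\ge1$, put

$$\psi_n(y)=\psi(y-n-\sigma^2\log n)\,n^{y-n}e^{-\sigma^2\log^2n/2},$$

and define $\bar\psi_n$ in the same way. A Gaussian change of measure shows that, given the count $z=m$,

$$\mathbb E\psi_n(y)=\mathbf 1\{m=n\},\qquad\mathbb E\bar\psi_n(y)=e^{\pi^2\sigma^2}n^{m-n}e^{-(m-n)^2/4\sigma^2}.$$

The sequence $n^m/m!$ is maximal at $m=n$, so $P_x(m)n^{m-n}\le P_x(n)x^{m-n}$. Hence, unconditionally,

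$$\mathbb E\psi_n(y)=P_x(n),\qquad\mathbb E\bar\psi_n(y)\le P_x(n)\,e^{\pi^2\sigma^2}\sum_{j\in\mathbb Z}x^je^{-j^2/4\sigma^2}\le CP_x(n).$$

The last step uses $a>0$. Set

$$K(y,dv)=\sum_{n\ge1}n\psi_n(y)\gamma(v-n+1)\,dv,$$

and define $\bar K$ with $\bar\psi_n$. Since $nP_x(n)=xP_x(n-1)$, (a) follows.

Completing the square gives

$$\lambda(t)=\sqrt2e^{\pi^2\sigma^2}\sum_{n\ge1}ne^{\sigma^2\log^2n}e^{-(t-t_n)^2/2\sigma^2},\qquad t_n=n+2\sigma^2\log n.$$

Splitting the sum at $n=2|t|+2$ proves (b).

For (c), we first show that $\lambda(t)\le C\lambda(t')$ when $t\le t'$. The coefficients of the sum increase, and the gaps between the centers $t_n$ lie in $[1,1+2\sigma^2]$. Of the two consecutive centers enclosing $t_n+t'-t$, let $t_{n'}$ be the nearer to $t'$. Then $n'\ge n$ and

$$|t'-t_{n'}|\le\max(|t-t_n|,1+2\sigma^2).$$

The map $n\mapsto n'$ has bounded multiplicity, which proves the claim.

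Next, $\rho'(t)/\rho(t)=(\mathbb E[z\mid y=t]-t)/\sigma^2$, and

$$\frac{\mathbb P(z=n+1\mid y=t)}{\mathbb P(z=n\mid y=t)}=\frac x{n+1}e^{(t-n-1/2)/\sigma^2}. \tag{23}$$

For large $t$, this ratio is at most $1/2$ whenever $n\ge t-\sigma^2-3$. It follows that $\rho'/\rho\le-1$ for large $t$. Also $\rho'/\rho\ge1$ for $t\le-\sigma^2$.

Every density $\nu$ in (c) therefore satisfies $\nu(t')\le C\nu(t)e^{-|t'-t|}$ when $t$ lies between $0$ and $t'$. By Cauchy–Schwarz,

$$(g(t')-g(0))^2\le2\Big|\int_0^{t'}g'(t)^2e^{|t'-t|/2}\,dt\Big|.$$

Integrating against $\nu(t')$ proves (c). ■

### B. Hypotheses of Theorem 2

We have $\partial_x\partial_t\log\rho_x(t)=\operatorname{Var}(z\mid y=t)/(x\sigma^2)>0$. By (23), the posterior mass at distance $i$ from a mode is at most $2e^{-i(i-1)/2\sigma^2}$. The variance is thus bounded, and (5) holds.

The excluded form would give, at fixed $t$, an identity $\partial_t\rho_x=(\alpha+\beta x)\rho_x$ on $[a,b]$. Multiplying by $e^x$ and comparing power series gives

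$$(n-t)/\sigma^2=\alpha+\beta ne^{(n-t-1/2)/\sigma^2}\qquad\text{for all }n\ge0.$$

This fails as $n\to\infty$.

## APPENDIX B
## THE SQUARE-FUNCTION INEQUALITY

We prove Lemma 2. The perturbed images have different laws at different levels, so we compare all of them with one stationary process. This process depends on $x$ and is used only in the proof.

### A. A Coupling Estimate

Fix a pixel and let $\mu(dy,dv)=\rho(dy)\bar K(y,dv)$. Its marginals are $\lambda\rho$ and at most $A\rho$.

Say that a random pair has *type $\nu$* at scale $p$ if its eighth moments are at most $C$ and its law is the sum of two positive measures:

- a measure on the diagonal with density $h$ relative to $\rho$, where $\|h-1\|_{L^2(\rho)}\le Cp$;
- a measure within $Cp^2$ of $\nu$ in total variation.

*Two pairs of the same type can be coupled with mean squared distance at most $Cp^{3/2}$.*

To prove this, we may assume that $p$ is small. A Poincaré inequality with constant $C_P$ implies $W_2^2(\rho',\rho)\le2C_P\chi^2(\rho'\|\rho)$ for every probability $\rho'$ [18]. The normalized diagonal parts can thus be coupled at cost $Cp^2$, and their masses differ by $O(p^2)$. Match the common portion of the other parts exactly. The unmatched mass is $O(p^2)$, and it costs $O(p^{3/2})$ by Hölder's inequality.

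Now take the quadruple of Sec. III-C, with $\alpha\in\{p,2p\}$. Three estimates describe it:

- By (8), $|d\rho^\alpha/d\rho-1|\le Cp(1+\lambda)$.
- Both $e_{\alpha+p}$ and $e_{\alpha+2p}/2$ equal $p\lambda+O(p^2\lambda^2)$.
- A further jump from $v$ has probability at most $Cp\lambda(v)$.

Outside an event of probability $O(p^2)$, the quadruple $(u,u^+,u^-,u^*)$ is therefore $(u,u,u,u)$, $(u,v,u,v)$ or $(u,u,v,v)$. In each of the last two cases, the law of $(u,v)$ is within $Cp^2$ of $p\mu$, and its marginals are at most $Cp(1+\lambda)\rho$.

It follows that the four sides $(u,u^\pm)$ and $(u^\pm,u^*)$ have type $p\mu$. The diagonal $(u,u^*)$ has type $2p\mu$. The diagonal $(u^+,u^-)$ has type $p(\mu+\mu^{\mathsf T})$, where $\mu^{\mathsf T}$ is $\mu$ with its coordinates exchanged.

### B. A Stationary Comparison Process

Let $\eta=p_J$. Close each jump $y\to v$ of $\mu$ into a cycle, by returning from $v$ to $y$ through the points of a Poisson process of intensity $1/\eta$ on the segment. Let $\mu_1$ be the intensity measure of these *short* steps. Given its starting point, a short step has mean length at most $\eta$ and mean squared length at most $2\eta^2$.

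The first marginal of $\mu_1$ is $\lambda_1\rho$, where

$$\eta\lambda_1\le\eta A+\chi/\rho,\qquad\chi(t)=\mu\{t\text{ lies between }y\text{ and }v\}.$$

Let $g\ge0$ be bounded, and let $\Gamma$ be its $\rho$-centered primitive. By Poincaré,

$$\int g\chi=\int|\Gamma(v)-\Gamma(y)|\,d\mu\le\int|\Gamma|(\lambda+A)\,d\rho\le C\|g\|_{L^2(\rho)}.$$

Thus $\|\eta\lambda_1\|_{L^2(\rho)}\le C$.

The finite measure $\mu+\mu_1$ has equal marginals. Consider the jump process with rates $(\mu+\mu_1)(dy,dv)/\rho(dy)$. Its jump chain has the finite invariant measure $(\lambda+\lambda_1)\rho$. Started from $\rho$, the process is therefore nonexplosive and stationary. Denote it by $X_t$, its semigroup by $Q_t$ and its generator by $L$. For $p\ge\eta$ it has three properties.

1. The short steps during $[0,p]$ have total length of mean square $O(p^2)$. Indeed, the compensator has $L^2$ norm $O(p)$, and the martingale part has variance $O(p\eta)$.
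2. The other, *long*, jumps during $[0,p]$ have intensity $p\mu$. Their number $n$ satisfies $\|\mathbb E[n\mid X_0]\|_2\le p\|\lambda\|_2$ and $\mathbb En(n-1)\le Ap^2\mathbb E\lambda$.
3. For vector-valued 1-Lipschitz $g$, we have $\|Lg(y)\|\le\int\bar K(y,dv)|v-y|+\eta\lambda_1(y)$. The right side has bounded $L^2(\rho)$ norm.

Let $X'$ be a copy of $X$, independent given $X'_0=X_0$. Consider the pairs $(X_0,X_p)$, $(X_0,X_{2p})$ and $(X_p,X'_p)$. When no long jump occurs, replace the pair by $(X_0,X_0)$. When exactly one occurs, replace it by the endpoints of that jump, in the corresponding order.

By property 1, this replacement costs $O(p^2)$ in mean square. By property 2, the new pairs have types $p\mu$, $2p\mu$ and $p(\mu+\mu^{\mathsf T})$.

### C. Summation Over the Levels

Run these processes independently at all pixels. Keep the notation $X,Q$ for the product, and put $D(p)=\mathbb E\|f(X_p)-f(X_0)\|^2$.

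For any four vectors, the squared alternating sum equals the sum of the four squared sides minus the two squared diagonals. We apply this to $G$. By (9), each side and diagonal has mean square $O(Np)$. Replacing it by its stationary counterpart changes its root mean square by $O(\sqrt N p^{3/4})$, and hence its mean square by $O(Np^{5/4})$. In particular, $D(p)\le CNp$.

Conditional independence gives

$$\mathbb E\|f(X_p)-f(X'_p)\|^2=2D(p)-2\|Q_pf-f\|_2^2.$$

Therefore

$$\frac{\mathbb E\|G(\alpha,p)\|^2}p\le2\Big[\frac{D(p)}p-\frac{D(2p)}{2p}\Big]+\frac2p\|Q_pf-f\|_2^2+CNp^{1/4}. \tag{24}$$

Over $p=p_1,\dots,p_J$, the first term telescopes to at most $CN$, and the last sums to $O(N)$.

For the middle term, take the Hoeffding decomposition $f=\sum_Ef_E$ under the law of $y$. Here $f_E$ depends on the pixels in $E$ and is centered in each of them. By stationarity, $Q_p$ preserves these orthogonal subspaces, and each of its one-pixel factors is a contraction. Dynkin's formula gives

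$$\|Q_pf_E-f_E\|_2\le\min\Big(2\|f_E\|_2,\ p\sum_{k\in E}\|L_kf_E\|_2\Big).$$

For $s,t\ge0$, the sum of $\min(s^2/p,pt^2)$ over dyadic $p$ is at most $Cst$. Consequently, by Cauchy–Schwarz,

$$\sum_j\frac{\|Q_{p_j}f-f\|_2^2}{p_j}\le C\Big(\sum_E|E|\,\|f_E\|_2^2\Big)^{1/2}\Big(\sum_k\sum_{E\ni k}\|L_kf_E\|_2^2\Big)^{1/2}.$$

The first sum on the right equals $\sum_k\|f-\mathbb E_{y_k}f\|_2^2\le\sum_k\operatorname{Var}y_k\le CN$. By orthogonality in the pixels other than $k$, the second equals $\sum_k\|L_kf\|_2^2$. This is $O(N)$ by property 3. Summing (24) proves Lemma 2. ■

## APPENDIX C
## ADMISSIBILITY OF THE RANDOM DENOISERS

We prove Lemma 5. Put $H_k=J^{-1/2}\sum_jr_jH_{k,j}$ and $\mathcal H[u,v]=(\tilde H_k(u_k,v))_k$. The covariance of $H_k$ is $(\min(t,t')-\min I)\langle\Phi(v),\Phi(v')\rangle$, for a Hilbert-space valued map $\Phi$ with

$$\|\Phi(v)\|\le r_1,\qquad\|\Phi(v)-\Phi(v')\|\le\|v-v'\|/\sqrt N. \tag{25}$$

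### A. The Extension

For a large constant $C_1$, let $\Omega$ be the set of images $u$ such that:

- (i) every function $t\mapsto\tilde H_k(t,\varphi(u))$ is 1-Lipschitz;
- (ii) $\|\mathcal H[u,v]-\mathcal H[u,\varphi(u)]\|\le C_1\|v-\varphi(u)\|$ for all $v\in[0,1]^N$.

For $u,u'\in\Omega$, pass through $\mathcal H[u,\varphi(u')]$, using (ii) at $u$ and (i) at $u'$. This shows that the noise part of $F$ is $C$-Lipschitz on $\Omega$. Its coordinates are bounded by (i).

When $M\le N^{-0.85}$, the signal part is bounded and has Lipschitz constant at most $C\sum_j|\theta_j|/r_j^2=o(1)$.

For a small constant $\epsilon_0$, the maps $\bar x\mathbf 1\pm\epsilon_0F$ are thus nonexpansive on $\Omega$, with values in $[a,b]^N$. Kirszbraun's theorem [19] extends them to nonexpansive maps on $\mathbb R^N$. Projection on $[a,b]^N$ makes the extensions admissible.

### B. The Calls Stay in $\Omega$

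Condition on $x,\tau,y,\theta$ and on the randomization of the procedure. Count $y$ as call zero. At call $i$, reveal the whole paths $H_k(\cdot,v_i)$.

Orthonormalize the successive $\Phi(v_i)$ into vectors $e_l$. At each stage,

$$H_k(t,v)=\sum_lW_{k,l}(t)\langle e_l,\Phi(v)\rangle+H_k^\perp(t,v). \tag{26}$$

The $W_{k,l}$ are independent Brownian motions, and we complete their list to $q+1$ per pixel. Given the past, the $H_k^\perp$ are independent centered Gaussian fields. Their covariance is obtained by projecting $\Phi$ orthogonally to the current $e_l$.

With probability $1-o(1)$, every grid increment of every $W_{k,l}$ is at most $C\sqrt{\ell\log N}$. At each $v_i$, the grid increments of $H_k$ are then at most $Cr_1\sqrt{(q+1)\ell\log N}\le\ell$. This proves (i).

For (ii), use (26) just before the call. The function

$$z\mapsto\Big(\sum_k\sup_t\Big|\sum_lz_lW_{k,l}(t)\Big|^2\Big)^{1/2}$$

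is a seminorm on $\mathbb R^{q+1}$. For a fixed unit vector, its square is a sum of $N$ independent subexponential variables. Bernstein's inequality and a net of size $5^{q+1}$ bound it by $C\sqrt N\|z\|$ for all $z$, with probability $1-o(1)$. By (25), the finite sum in (26) then satisfies the bound in (ii), whatever $u$ is submitted.

For the residual field, $u$ is fixed given the past. By (25) and the Sudakov–Fernique inequality, the projected image under $\Phi$ of the ball of radius $d$ around $\varphi(u)$ has Gaussian width at most $d$. Its radius is at most $d/\sqrt N$. Chevet's inequality and Gaussian concentration give

$$\sup_{\|v-\varphi(u)\|\le d}\|\mathcal H^\perp[u,v]-\mathcal H^\perp[u,\varphi(u)]\|\le Cd$$

with probability at least $1-e^{-N}$. Take a union bound over dyadic $d$ between $N^{-5}$ and $2\sqrt N$.

It remains to treat smaller distances. Each second partial derivative in $v$ of each coordinate is a Gaussian field with bounded variance, whose increments have standard deviation at most $C\|v-v'\|$. Its supremum in absolute value on a unit ball has mean $O(\sqrt N)$. With probability $1-O(N^{-1})$, the full second derivative is thus at most $N^5$ on that ball. Difference quotients at distances below $N^{-5}$ then differ by at most one from those at distance $N^{-5}$.

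This proves (ii) for one call. A union bound over the $q+1=O(\log N)$ calls completes the proof. ■
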